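\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pb}{\bar p}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ber}{Bernoulli}
\DeclareMathOperator{\gain}{gain}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Bounds on the leading constant for average-radius\\ list-decoding of arbitrary codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A code is average-radius list-decodable from error fraction $p$ with list size $L$ if any $L$ codewords have average relative distance at least $p$ from any word. Over an alphabet of size $q$ the capacity is $1-h_q(p)$, and at rate $1-h_q(p)-\eps$ there are codes with $L\le h_q(p)/\eps+2$. Guruswami, Li, Mosheiff, Resch, Silas and Wootters showed that binary random linear codes attain this bound, and that random linear codes cannot improve its leading constant.

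We ask how much any other code, linear or not, can improve that constant. The following hold for \emph{every} sufficiently long code of rate at least $1-h_q(p)-\eps$.
\begin{itemize}
\item For fixed $q$, the average-radius list size is at least $(1/2-o(1))/\eps$, where $o(1)\to0$ as $p\to1-1/q$ and $\eps/(1-h_q(p))\to0$. In this regime binary random linear codes are therefore within a factor $2+o(1)$ of the best binary codes.
\item For fixed $p$, large $q$, and $\eps$ small enough in terms of both, the average-radius list size is at least $(1-O_p(1/\log q))\,h_q(p)/\eps$. The constant $h_q(p)$ is therefore asymptotically optimal as the alphabet grows.
\end{itemize}
The best previous bound for arbitrary codes is $c_{q,p}/\eps$ (Zhang and Shangguan), with a constant that tends to $0$ in both regimes.

For the first bound we build a bad list one codeword at a time. Each new codeword updates a distribution on centers, and a positive semidefinite kernel guarantees that the update leaves enough codewords to complete the list.
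\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{code} of length $n$ over $\Sigma=\{0,\dots,q-1\}$ is a set $\cC\subseteq\Sigma^n$, and its \emph{rate} is $\frac1n\log_q|\cC|$. Write $\delta(x,y)$ for relative Hamming distance. We call $\cC$ \emph{$(p,L)$-average-radius list-decodable} if
\[
\frac1L\sum_{x\in\Lambda}\delta(x,z)\ge p
\]
whenever $z\in\Sigma^n$ and $\Lambda\subseteq\cC$ has size $L$. The property becomes weaker as $L$ grows. Replacing the average by a maximum gives ordinary list-decoding. For $0<p<1-1/q$ the capacity for both notions is $1-h_q(p)$, where
\[
h_q(p)=p\log_q(q-1)-p\log_qp-(1-p)\log_q(1-p).
\]

\paragraph{The leading constant.}
At rate $1-h_q(p)-\eps$, a random code with a few words deleted has average-radius list size at most $\lfloor h_q(p)/\eps\rfloor+2$ (Proposition~\ref{prop:upper}). Guruswami, Li, Mosheiff, Resch, Silas and Wootters~\cite{GLMRSW} proved that binary random linear codes meet the same bound. They also proved that, for small $\eps$, random linear codes over any finite field need lists of size $h_q(p)/\eps-O(1)$. The order $1/\eps$ was already known for these codes~\cite{GN14}, but with a constant that vanished as $p\to1-1/q$. The constant $h_q(p)$ tends to $1$ instead.

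\paragraph{Arbitrary codes.}
These results leave open whether a well-chosen code can do much better. Zhang and Shangguan~\cite{ZS} recently proved that every code needs average-radius lists of size $c_{q,p}/\eps$ for some $c_{q,p}>0$, and asked for the optimal constant. The constant given by their proof is $O_q((1-1/q-p)^3)$ as $p\to1-1/q$, and $O_p(1/q^2)$ as $q\to\infty$.\footnote{Their constant is at most $t\,h_q'(p)/8$, and their conditions (15) force $t\le h_q'(p)^2$ and $t\le q^{-2}$. Their aim was the dependence on $\eps$.} So it remained possible that $h_q(p)/\eps$ could be beaten by an unbounded factor in either regime. We show that it cannot.

\subsection{Contributions}

Both of our results concern average-radius list-decoding. They apply to all codes of rate at least $1-h_q(p)-\eps$ whose length is large in terms of the other parameters.

\begin{enumerate}
\item[(1)] \textbf{At high noise, at most a factor of two can be saved.}
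Fix $q\ge2$ and $\eta>0$. If $p$ is close enough to $1-1/q$ and $\eps$ is a small enough fraction of the capacity, then
\[
L>\frac{1/2-\eta}{\eps}.
\]
The admissible fraction depends only on $q$ and $\eta$. Thus, in this regime, the upper bound of~\cite{GLMRSW} for binary random linear codes is within a factor $2+o(1)$ of the optimum over all binary codes. See Theorem~\ref{thm:high}.

\item[(2)] \textbf{Over large alphabets, the constant $h_q(p)$ is asymptotically optimal.}
For all $q$, $p$ and $\eta>0$, and all $\eps$ small enough in terms of these, $L>(\beta_q(p)-\eta)/\eps$, where
\begin{equation}\label{eq:beta}
\beta_q(p)=h_q'(p)\left(p-\frac{h_q(p)-p}{1-qp/(q-1)}\right).
\end{equation}
This can be vacuous for small $q$. For fixed $p$ and $q\to\infty$, however, $\beta_q(p)=(1-O_p(1/\log q))\,h_q(p)$, which asymptotically matches the upper bound. See Theorem~\ref{thm:large}.
\end{enumerate}

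\subsection{Overview of techniques}\label{sec:overview}

Let $\pb>p$ be a radius at which the code is just above capacity, so that $\pb-p\approx\eps/h_q'(p)$. On average, a ball of radius $\pb$ contains exponentially many codewords. Suppose we find such a crowded ball whose center is also unusually close to a few special codewords, with distances that fall short of $\pb$ by a total of $G$. Filling up the list with other codewords from the ball gives
\[
L\ge \frac{G}{\pb-p}\approx\frac{G\,h_q'(p)}{\eps}.
\]
This trade comes from Guruswami and Narayanan~\cite{GN14} and is also used in~\cite{ZS}. Both papers use one special codeword. That is enough for result (2), where a Singleton-type count finds a crowded ball centered within $O_p(1/\log q)$ of a codeword.

At high noise, put $\rho=1-q\pb/(q-1)$. Then $h_q'(p)=\Theta_q(\rho)$, so result (1) requires $G$ of order $1/\rho$. No bounded number of special codewords can supply this, and we use about $1/\rho^2$ of them. The difficulty is that a center tailored to so many codewords might lie in a sparse region of the code. Since $\eps$ may be arbitrarily small, we cannot afford to lose any fixed amount in the exponent of the number of nearby codewords.

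\paragraph{Choosing the center gradually.}
For each coordinate we maintain a distribution $\pi$ for the symbol of the center, initially uniform. We also maintain a subcode $D$ of words that look like noisy copies of a center drawn from these distributions. In one step we select $y\in D$, shift each $\pi$ slightly towards the corresponding symbol of $y$, and shrink $D$ to words that are suitably correlated with $y$. Because $y$ and the remaining words come from the same set, a positive semidefinite kernel shows that $D$ shrinks by no more than the shift of $\pi$ accounts for.

\paragraph{Where the constant comes from.}
The following calculation is only for intuition. Let $v=1-\|\pi\|^2$. A word of $D$ agrees with the current random center with probability $1-\pb-\rho v$. A shift of strength $\alpha$ raises this by $\alpha\rho v$ for the selected word, and uses up about $\alpha^2q\rho^2v/2$ of the entropy of $\pi$. The entropy available is $\ln q$, so
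\[
G\approx\frac{\alpha-1}{\alpha^2}\cdot\frac{2\ln q}{q\rho}.
\]
The best choice is $\alpha=2$, which gives $G\,h_q'(p)\approx1/2$.

The kernel does not let us prescribe the shift. We show that a shift far from the intended one leaves $D$ larger than expected. List-decodability limits the total excess, and so most shifts are close to the intended ones.

\subsection{Related work}

\paragraph{Lower bounds for arbitrary codes.}
Blinovsky~\cite{Bli86} proved an $\Omega_p(\log(1/\eps))$ bound for ordinary binary list-decoding. For average radius, the binary $\Omega_p(1/\sqrt\eps)$ bound of~\cite{GN14} was improved to $\Omega_{q,p}(1/\eps)$ in~\cite{ZS}, which is the work closest to ours. At radius $1-1/q-\gamma$, codes of positive rate need lists of size $\Omega_q(1/\gamma^2)$~\cite{Bli86,GV10}. This has order $1/\eps$ only while $\eps$ is comparable to the capacity. The generalized Singleton bound~\cite{ST20} gives roughly $L\ge(h_q(p)+\eps)/(h_q(p)-p+\eps)$, which stops growing once $\eps$ is below $1/\log q$.

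\paragraph{Random linear codes.}
For ordinary list-decoding, the list size is $h_q(p)/\eps+O_{p,q}(1)$ over every finite field~\cite{LW21,GLMRSW,Sil26,YZ26}. For average radius it is $O_{p,q}(1/\eps)$~\cite{GLS26}, but for $q\ge3$ the constant can exceed $h_q(p)$~\cite{YZ26}. For $q\ge3$ our benchmark is therefore the nonlinear code of Proposition~\ref{prop:upper}.

\paragraph{Sources of the techniques.}
Our use of a random center is the Elias--Bassalygo argument. Invariant positive semidefinite kernels go back to Delsarte~\cite{Del73}, and powers of inner products to Welch~\cite{Wel74}. Such a power, of degree linear in $n$, is applied once in~\cite{ZS}. We apply one at every step and tune it so that the steps can be composed without loss. The resulting martingale of distributions resembles Eldan's stochastic localization~\cite{Eld13}, with codewords in place of Gaussian noise.

\subsection{Discussion and open problems}

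\begin{itemize}
\item At high noise the optimal constant lies between $1/2-o(1)$ and $1$, and we do not know its value. The calculation in Section~\ref{sec:overview} suggests that passing $1/2$ needs a different way of selecting the special codewords.
\item We do not determine the constant for any fixed pair $(q,p)$. For binary codes at small $p$ our theorems give nothing new.
\item Most words in our bad lists may lie slightly outside radius $p$. We therefore obtain no new bound for ordinary list-decoding.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:prelims} fixes notation and shows how to turn special codewords into a bad list. Section~\ref{sec:high} treats high noise, and Section~\ref{sec:large} treats large alphabets.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
Distributions on $\Sigma$ are column vectors in $\mathbb{R}^q$. We write $u$ for the uniform distribution and $e_j$ for the point mass at $j$. The distribution $\Ber_q(r)$ gives mass $1-r$ to $0$ and mass $r/(q-1)$ to each other symbol. Norms and inner products are Euclidean for vectors and Frobenius for matrices. Entropy $H(\cdot)$ is in nats, and $H_r=h_q(r)\ln q$.

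For $0<r<1-1/q$ let $\rho_r=1-qr/(q-1)$. The $q$-ary symmetric channel with error probability $r$ maps an input distribution $\pi$ to
\[
W_r\pi=(1-\rho_r)u+\rho_r\pi .
\]
The \emph{type} of a word on $B\subseteq[n]$ is the empirical distribution of its symbols on $B$. The \emph{joint type} of two words on $B$ is the analogous $q\times q$ matrix.

We include the standard upper bound for comparison (see~\cite{Eli91} for bounds of this kind).

\begin{proposition}\label{prop:upper}
Let $0<p<1-1/q$, $0<\eps<1-h_q(p)$ and $L=\lfloor h_q(p)/\eps\rfloor+2$. For all large $n$ there is a $(p,L)$-average-radius list-decodable code of rate at least $1-h_q(p)-\eps$.
\end{proposition}
\begin{proof}
Write $h=h_q(p)$ and choose $\eps'<\eps$ with $L\eps'>h+\eps'$. By the volume bound for a Hamming ball in $\Sigma^{Ln}$, at most $q^{n+hLn}$ sets of size $L$ have average distance below $p$ from some center. Keep each word independently with probability $q^{-(h+\eps')n}$. In expectation, $q^{(1-h-\eps')n}$ words survive, and at most $q^{(1-L\eps')n}$ bad sets do. The second number is exponentially smaller. Delete one word from each surviving bad set.
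\end{proof}

\paragraph{The setting for the lower bounds.}
Both theorems are proved by contradiction. From now on we fix $q,p,\eps,L$ and suppose that, for infinitely many $n$, there is a $(p,L)$-average-radius list-decodable code $\cC\subseteq\Sigma^n$ of rate at least $1-h_q(p)-\eps$. We also fix $\pb\in(p,1-1/q)$ with $h_q(\pb)>h_q(p)+\eps$, and set
\[
\rho=\rho_{\pb},\qquad \Delta=H_{\pb}-H_p>\eps\ln q .
\]
Words, subcodes and sets of coordinates depend on $n$. Limits and $o(\cdot)$ refer to $n\to\infty$ with all other parameters fixed. We pass to a subsequence whenever we need a bounded quantity to converge; this happens finitely many times.

\begin{definition}[State]\label{def:state}
A \emph{state} consists of a partition of $[n]$ into a fixed number of \emph{blocks}, a distribution $\pi_B$ for each block $B$ (independent of $n$), and a nonempty subcode $D\subseteq\cC$, such that:
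\begin{itemize}
\item $|B|/n$ converges to a \emph{weight} $w_B>0$;
\item all words of $D$ have the same type on $B$, and it converges to $a_B:=W_{\pb}\pi_B$;
\item $\frac1n\ln|D|$ converges to a number $R_D$.
\end{itemize}
The \emph{surplus} of the state is
\[
s=R_D-\sum_Bw_BH(a_B)+H_{\pb}.
\]
Its \emph{random center} $z$ has independent coordinates, with $z_i\sim\pi_B$ for $i\in B$. The \emph{gain} of a word $y$ is $\gain(y)=\pb-\lim\E\,\delta(y,z)$.
\end{definition}

Concavity of entropy gives $H(a_B)\ge H_{\pb}$, and hence $R_D\ge s$. In particular, $D$ is exponentially large when the surplus is positive.

\begin{remark}[Fixing types]\label{rem:types}
Suppose that after some random choice each $x\in D$ has prescribed types, up to $o(1)$, with probability $1-o(1)$ uniformly in $x$. Then one outcome works for half of $D$. There are polynomially many exact types, so a subset of size $|D|/n^{O(1)}$ has identical types with the prescribed limits.

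One such choice is a \emph{relabeling}, which permutes the alphabet independently in each coordinate. This is an isometry, so it preserves our assumptions on $\cC$. Uniform permutations give limiting type $u$. If all of $D$ is at distance $w+o(1)$ from a word $y$, then uniform permutations conditioned on $y_i\mapsto0$ give limiting type $\Ber_q(w)$.
\end{remark}

\paragraph{From states to bad lists.}
We first estimate the chance that a word of $D$ is near a random center.

\begin{lemma}\label{lem:bayes}
Fix a state and $0<r\le\pb$. Draw $z$ with independent coordinates, using the distribution $\pi_B^{r}=(1-\rho/\rho_r)u+(\rho/\rho_r)\pi_B$ on block $B$. There is a sequence $\gamma_n\to0$ such that every $x\in D$ satisfies
\[
\Pr\big[|\delta(x,z)-r|\le\gamma_n\big]\ge\exp\Big(nH_r-n\sum_Bw_BH(a_B)-o(n)\Big).
\]
\end{lemma}
\begin{proof}
Send $z$ through the channel with error probability $r$, and call the output $X$. Since $W_r\pi_B^r=a_B$, we have $\Pr[X=x]=\exp(-n\sum_Bw_BH(a_B)+o(n))$.

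Given $X=x$, the coordinates of $z$ are independent, and for $i\in B$ the probability that $z_i=x_i$ is $(1-r)\pi^r_B(x_i)/a_B(x_i)$. The type of $x$ on $B$ tends to $a_B$, so these probabilities average to $1-r+o(1)$. By Chebyshev's inequality, for a suitable $\gamma_n\to0$ the event $\mathcal E$ in the statement has conditional probability at least $1/2$. On $\mathcal E$ we have $\Pr[X=x\mid z]=\exp(-nH_r+o(n))$. Thus $\frac12\Pr[X=x]\le\Pr[\mathcal E]\exp(-nH_r+o(n))$, as required.
\end{proof}

\begin{lemma}[The surplus is small]\label{lem:surplus}
Every state has surplus at most $\Delta$.
\end{lemma}
\begin{proof}
Take $0<r<p$. For large $n$, any ball of radius $r+\gamma_n$ contains fewer than $L$ codewords. Summing Lemma~\ref{lem:bayes} over $x\in D$ gives $R_D+H_r-\sum_Bw_BH(a_B)\le0$. Now let $r\to p$.
\end{proof}

\begin{proposition}[Gains force large lists]\label{prop:list}
Fix a state with positive surplus, and a set $Y$ of $T$ codewords, where $1\le T\le L$. Then
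\[
\sum_{y\in Y}\gain(y)\le L(\pb-p)+T\sqrt\Delta .
\]
\end{proposition}
\begin{proof}
Let $z$ be the random center, take $\gamma_n$ from Lemma~\ref{lem:bayes} with $r=\pb$, and let $Z(z)$ count the codewords $x$ with $|\delta(x,z)-\pb|\le\gamma_n$. That lemma gives $\E Z\ge e^{sn-o(n)}\ge L+1$ for large $n$.

We also have $\max_zZ(z)\le e^{\Delta n+o(n)}$. Otherwise, relabeling around a maximizer as in Remark~\ref{rem:types} would give a one-block state with $\pi=e_0$ and surplus above $\Delta$, contrary to Lemma~\ref{lem:surplus}. Since $\E Z\le L+\Pr[Z\ge L]\max Z$, it follows that
\[
\Pr[Z\ge L]\ge e^{-\Delta n-o(n)}.
\]

The sum $\sum_{y\in Y}\delta(y,z)$ is an average of $n$ independent variables in $[0,T]$. By Hoeffding's inequality, it exceeds its mean by more than $T\sqrt\Delta$ with probability at most $e^{-2\Delta n}$. So for large $n$ some $z$ avoids this event and has $Z(z)\ge L$. Add to $Y$ another $L-T$ of the codewords counted by $Z(z)$. Average-radius list-decodability gives
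\[
Lp\le\sum_{y\in Y}\big(\pb-\gain(y)\big)+T\sqrt\Delta+(L-T)\pb+o(1).\qedhere
\]
\end{proof}

\section{Lower bounds at high noise}\label{sec:high}

\begin{theorem}\label{thm:high}
Fix an integer $q\ge2$ and $\eta\in(0,1/2)$. There is $c=c(q,\eta)>0$ such that the following holds. Suppose that
\[
1-\tfrac1q-c<p<1-\tfrac1q\qquad\text{and}\qquad0<\eps<c\,(1-h_q(p)).
\]
Then, for all sufficiently large $n$, no code in $\Sigma^n$ of rate at least $1-h_q(p)-\eps$ is $\big(p,\lfloor(1/2-\eta)/\eps\rfloor\big)$-average-radius list-decodable.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:high}}

By Proposition~\ref{prop:list}, we need codewords of large total gain. The next lemma provides them. It involves a parameter $\tau$, and throughout this section the constants in $O(\cdot)$ depend only on $q$ and $\tau$.

\begin{lemma}[Codewords of large total gain]\label{lem:gain}
Fix $\tau\ge2$, and put $T=\lfloor\tau/\rho^2\rfloor$ and $\zeta=\rho+\Delta/\rho^2$. Suppose $\zeta$ is small enough in terms of $q$ and $\tau$. Then, after a relabeling, there are a state with positive surplus and distinct codewords $y_0,\dots,y_{T-1}$ such that
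\[
\rho\sum_{t<T}\gain(y_t)\ge\frac{\ln q}{2q}-\frac2{\sqrt\tau}-O(\zeta^{1/4}).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:high}, assuming Lemma~\ref{lem:gain}]
Choose $\tau\ge2$ with $2q/\sqrt\tau\le(\eta\ln q)/4$. Let $c<1/4$ be small and put $L=\lfloor(1/2-\eta)/\eps\rfloor$. Suppose the conclusion fails for infinitely many $n$. Define $\pb$ by $h_q(\pb)=h_q(p)+(1+\eta)\eps$. We are then in the setting of Section~\ref{sec:prelims}, and
\begin{equation}\label{eq:LDelta}
L\Delta\le(1/2-\eta)(1+\eta)\ln q\le\frac{1-\eta}{2}\ln q .
\end{equation}
We have $\rho\le2c$ and $1-h_q(p)\le2(1-h_q(\pb))=O(\rho^2)$. Hence $\eps=O(c\rho^2)$ and $\zeta=O(c)$. For small enough $c$, Lemma~\ref{lem:gain} applies and $1\le T\le L$.

Concavity of $r\mapsto H_r$ gives
\[
\Delta\ge(\pb-p)\ln\frac{1+(q-1)\rho}{1-\rho}=(1+O(\rho))\,q\rho\,(\pb-p).
\]
Combining this with Lemma~\ref{lem:gain} and Proposition~\ref{prop:list}, we get
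\[
\Big(\frac12-\frac\eta4\Big)\ln q-O(\zeta^{1/4})\le q\rho L(\pb-p)+q\rho T\sqrt\Delta\le(1+O(\rho))L\Delta+q\tau\sqrt\zeta .
\]
This contradicts \eqref{eq:LDelta} when $c$ is small enough in terms of $q$ and $\eta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gain}}

Define $\kappa\in(0,1/q)$ by
\begin{equation}\label{eq:kappa}
\ln(1/\kappa)=\tau^2(q\ln q+4q^2\tau).
\end{equation}
Call a block $B$ \emph{active} if all entries of $\pi_B$ are at least $\kappa$. Set
\[
V_B=\diag(\pi_B)-\pi_B\pi_B^{\top}.
\]
This is a covariance matrix with zero row sums, and $\|V_B\|\le\tr V_B=1-\|\pi_B\|^2\le1$. If $B$ is active, then $\|V_B\|\ge\kappa^2$.

The next lemma, proved in Section~\ref{sec:step}, adds one special codeword. The matrix $M_B$ describes the shift of $\pi_B$, and $2V_B$ is its intended value.

\begin{lemma}[One step]\label{lem:step}
Let $\rho$ be small enough in terms of $q$ and $\tau$. Given a state with subcode $D$ and surplus $s>0$, there are a codeword $y\in D$, real $q\times q$ matrices $M_B$ with zero row and column sums, and a new state with subcode $D'\subseteq D\setminus\{y\}$ and surplus $s'$, such that:
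\begin{enumerate}
\item[(a)] An inactive block $B$ and its distribution are unchanged, and $M_B=0$. An active block $B$ splits into blocks $(B,j)$, for $j\in\Sigma$, with
\[
w_{(B,j)}=w_Ba_B(j),\qquad \pi_{(B,j)}=\pi_B+\frac{\rho\,M_Be_j}{a_B(j)} .
\]
All entries of $\pi_{(B,j)}$ are at least $\kappa/2$.
\item[(b)] $\|M_B\|\le\rho^{-1/2}$. If $B$ is active and this inequality is strict, then $y_i=j$ for all $i\in(B,j)$.
\item[(c)] $s'\ge s$, and also $\displaystyle s'-s\ge\frac{\rho^4}2\sum_{B\text{ active}}w_B\|M_B-2V_B\|^2-O(\rho^5)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gain}, assuming Lemma~\ref{lem:step}]
By Remark~\ref{rem:types}, after a relabeling there is a one-block state with $\pi=u$ and surplus at least $\Delta-\eps\ln q>0$. Apply Lemma~\ref{lem:step} $T$ times. This gives states $0,\dots,T$, all with positive surplus, and distinct codewords $y_0,\dots,y_{T-1}$. We measure gains in state $T$.

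Choose a block of state $T$ at random according to the weights, and let $B_t$ be the block of state $t$ that contains it. Write $\Pi_t,V_t,M_t$ for the corresponding distribution and matrices, and let $I_t$ indicate that $B_t$ is active. Since $M_t$ has zero row sums, $(\Pi_t)$ is a martingale with respect to $(B_t)$. Its entries are always at least $\kappa/2$. Inactive blocks stay inactive. Put
\[
A=\rho^2\sum_{t<T}\E[I_t\tr V_t],\qquad\theta=\Pr[I_T=0].
\]

\emph{Step 1: most shifts are close to the intended ones.}
By Lemma~\ref{lem:surplus}, the surplus grows by at most $\Delta$ in total. Summing (c) and using $T\rho^2\le\tau$ gives the first bound below. The second follows by Cauchy--Schwarz.
\begin{equation}\label{eq:close}
\rho^2\sum_{t<T}\E\big[I_t\|M_t-2V_t\|^2\big]=O(\zeta),\qquad
\rho^2\sum_{t<T}\E\big[I_t\|M_t-2V_t\|\big]=O(\sqrt\zeta).
\end{equation}
If $\|M_t\|=\rho^{-1/2}$, then $I_t=1$ and $\|M_t-2V_t\|^2\ge1/(4\rho)$. Therefore
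\begin{equation}\label{eq:damped}
\rho\sum_{t<T}\Pr\big[\|M_t\|=\rho^{-1/2}\big]=O(\zeta).
\end{equation}

\emph{Step 2: the total gain.}
Let $B$ be a block of state $t$. Consider the limiting expected fraction of $B$ on which $y_t$ agrees with the random center of state $T$. If $\|M_B\|<\rho^{-1/2}$, we claim that this fraction is
\begin{equation}\label{eq:agree}
\ip{a_B}{\pi_B}+\rho\tr M_B=1-\pb+\rho(\tr M_B-\tr V_B).
\end{equation}
If $B$ is inactive, it is also a block of state $T$, and $y_t$ has limiting type $a_B$ on it. This gives \eqref{eq:agree}. If $B$ is active, then $y_t$ equals $j$ on $(B,j)$, and $\Pi_T$ has mean $\pi_{(B,j)}$ there by the martingale property. The fraction is then $\sum_ja_B(j)\pi_{(B,j)}(j)$, which equals \eqref{eq:agree} by (a).

If $\|M_B\|=\rho^{-1/2}$, the fraction is at least $0$, while \eqref{eq:agree} still equals $\sum_ja_B(j)\pi_{(B,j)}(j)\le1$. Averaging over blocks,
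\[
\gain(y_t)\ge\rho\,\E[\tr M_t-\tr V_t]-\Pr\big[\|M_t\|=\rho^{-1/2}\big].
\]
On active blocks write $\tr M_t-\tr V_t=\tr V_t+\tr(M_t-2V_t)$. On inactive blocks this quantity is at least $-1$, and $\Pr[I_t=0]\le\theta$. By \eqref{eq:close} and \eqref{eq:damped},
\begin{equation}\label{eq:total}
\rho\sum_{t<T}\gain(y_t)\ge A-\tau\theta-O(\sqrt\zeta).
\end{equation}

\emph{Step 3: two potential functions.}
Let $f(\pi)=\sum_j\varphi(\pi(j))$, where $\varphi(x)$ is $-x\ln x$ or $-\ln x$. The first three derivatives of $\varphi$ are $O(1)$ on $[\kappa/2,1]$. The increment $\Pi_{t+1}-\Pi_t$ has conditional mean zero and norm $O(\rho\|M_t\|)=O(\sqrt\rho)$. Also $1/a_B(j)=q+O(\rho)$. Taylor's theorem therefore gives
\[
\E[f(\Pi_{t+1})-f(\Pi_t)\mid B_t]=\frac{q\rho^2}2\tr\big(M_t^\top\nabla^2f(\Pi_t)M_t\big)+O(\rho^{5/2}\|M_t\|^2).
\]
Sum over $t$ and replace $M_t$ by $2I_tV_t$. By \eqref{eq:close} and $\rho\le\zeta$, the total error is $O(\sqrt\zeta)$. Row $j$ of $V_t$ is $\Pi_t(j)(e_j-\Pi_t)^\top$, so
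\begin{equation}\label{eq:ito}
\E f(\Pi_T)=f(u)+2q\rho^2\sum_{t<T}\E\Big[I_t\sum_j\varphi''(\Pi_t(j))\,\Pi_t(j)^2\,\|e_j-\Pi_t\|^2\Big]+O(\sqrt\zeta).
\end{equation}

For $\varphi(x)=-x\ln x$, the inner sum is $-\tr V_t$. Hence
\begin{equation}\label{eq:entropy}
2qA=\ln q-\E H(\Pi_T)+O(\sqrt\zeta).
\end{equation}
For $\varphi(x)=-\ln x$, the inner sum in \eqref{eq:ito} is at most $2q$, so $\E f(\Pi_T)\le q\ln q+4q^2\tau+O(\sqrt\zeta)$. This $f$ is nonnegative, and it exceeds $\ln(1/\kappa)$ on inactive blocks. Markov's inequality and \eqref{eq:kappa} give
\begin{equation}\label{eq:theta}
\theta\le\tau^{-2}+O(\sqrt\zeta).
\end{equation}

\emph{Step 4: little entropy remains.}
Since $(\Pi_t)$ is a martingale, $\E\tr V_t=1-\E\|\Pi_t\|^2$ is nonincreasing. Using $T\rho^2\ge\tau/2$, \eqref{eq:entropy} and \eqref{eq:theta},
\[
\frac\tau2\,\E\tr V_T\le\rho^2\sum_{t<T}\E\tr V_t\le A+\tau\theta\le\frac{\ln q}{2q}+\frac1\tau+O(\sqrt\zeta)\le1+O(\sqrt\zeta).
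\]
For $0<x\le1$ we have $\ln(1/x)\le(1-x)/\sqrt x$, and so $-x\ln x\le\sqrt{x(1-x)}$. By Cauchy--Schwarz,
\[
\E H(\Pi_T)\le\sqrt{q\,\E\tr V_T}\le\sqrt{2q/\tau}+O(\zeta^{1/4}).
\]
Substituting this, \eqref{eq:entropy} and \eqref{eq:theta} into \eqref{eq:total} yields
\[
\rho\sum_{t<T}\gain(y_t)\ge\frac{\ln q}{2q}-\frac1{\sqrt{2q\tau}}-\frac1\tau-O(\zeta^{1/4}),
\]
which implies the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}\label{sec:step}

In this subsection, sums and products over $B$ range over active blocks. Call a matrix $N$ \emph{feasible} for $B$ if it has zero row and column sums and $a_Ba_B^\top+\rho^2N$ has nonnegative entries. The latter matrix is then a joint distribution with both marginals $a_B$. Its mutual information is
\[
J_B(N)=H(a_B)-\sum_ja_B(j)\,H\Big(a_B+\frac{\rho^2Ne_j}{a_B(j)}\Big).
\]
Suppose that $N$ has zero row and column sums and $\|N\|\le\rho^{-1/2}$. Then all entries of $a_Ba_B^\top$ and of $a_Ba_B^\top+\rho^2N$ are $q^{-2}(1+O(\rho))$. In particular $N$ is feasible; this covers $N=2V_B$. Expanding the relative entropy between these two distributions to second order, with Lagrange remainder, gives
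\begin{equation}\label{eq:J}
J_B(N)=(1+O(\rho))\,\frac{q^2\rho^4}2\|N\|^2\qquad\text{when }\|N\|\le\rho^{-1/2}.
\end{equation}
Define
\[
v_B(N)=\frac12+\frac{\ip{V_B}{N}}{4\|V_B\|^2},\qquad b_B=4q^2\rho^4\|V_B\|^2,\qquad k_B(N)=2b_B\ln|v_B(N)|,
\]
and let $\lambda_B$ be the supremum of $k_B(N)-J_B(N)$ over feasible $N$. Since $v_B(2V_B)=1$,
\begin{equation}\label{eq:lambda}
\lambda_B\ge-J_B(2V_B)\ge-O(\rho^4).
\end{equation}

We first prove an inequality for a single block. The quantity $g_B$ below will bound that block's contribution to the change in surplus.

\begin{lemma}\label{lem:block}
Let $\rho$ be small enough, let $B$ be active, and let $N$ be feasible. Put $M=\mu N$, where $\mu=1$ if $\|N\|\le\rho^{-1/2}$ and $\mu=\rho^{-1/2}/\|N\|$ otherwise. Then $g_B:=J_B(M)-k_B(N)+\lambda_B$ satisfies
\[
g_B\ge0\qquad\text{and}\qquad g_B\ge\frac{\rho^4}2\|M-2V_B\|^2-O(\rho^5).
\]
\end{lemma}
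\begin{proof}
We drop the subscript $B$ and write $F=M-2V$.

Suppose first that $\mu=1$. Then $g\ge0$ by the definition of $\lambda$. We have $v(M)=1+\ip VF/(4\|V\|^2)$. By $2\ln|v|\le v^2-1$ and Cauchy--Schwarz,
\[
k(M)\le b\left(\frac{\ip VF}{2\|V\|^2}+\frac{\ip VF^2}{16\|V\|^4}\right)\le q^2\rho^4\Big(2\ip VF+\frac14\|F\|^2\Big).
\]
By \eqref{eq:J},
\[
J(M)-J(2V)\ge q^2\rho^4\Big(2\ip VF+\frac12\|F\|^2\Big)-O(\rho^5)(1+\|F\|^2).
\]
The linear terms cancel on subtracting. By \eqref{eq:lambda}, $g\ge\frac{q^2}4\rho^4\|F\|^2-O(\rho^5)(1+\|F\|^2)$. This suffices because $q\ge2$ and $\rho$ is small.

Now suppose that $\mu<1$. Then $\|M\|=\rho^{-1/2}$, and \eqref{eq:J} gives $J(M)\ge(2-O(\rho))\rho^3$. Feasibility gives $\|N\|=O(\rho^{-2})$. As $\kappa^2\le\|V\|\le1$, it follows that $k(N)\le O(\rho^4\ln(1/\rho))$. Together with \eqref{eq:lambda}, for small $\rho$ we obtain
\[
g\ge\rho^3\ge\frac{\rho^4}2(\rho^{-1/2}+2)^2\ge\frac{\rho^4}2\|F\|^2.\qedhere
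\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
\emph{The kernel.}
Let $\Omega\supseteq D$ be the set of all words that have the same type as the words of $D$ on every block, active or not. Let $\hat a_B$ denote this exact type. For $x,y\in\Omega$, write their joint type on $B$ as $\hat a_B\hat a_B^\top+\rho^2N_B(x,y)$, with rows indexed by the symbol of $x$. Then
\[
\ip{V_B}{N_B(x,y)}=\frac1{\rho^2|B|}\sum_{i\in B}(e_{x_i}-\hat a_B)^\top V_B\,(e_{y_i}-\hat a_B).
\]
This is a positive semidefinite kernel on $\Omega$, and hence so is $v_B(N_B(x,y))$. By the Schur product theorem,
\[
K(x,y)=\prod_Bv_B\big(N_B(x,y)\big)^{2\lceil b_B|B|\rceil}
\]
is positive semidefinite. Its entries are nonnegative.

Let $\bar K$ be the average entry of $K$. Permutations of coordinates within blocks preserve $K$ and act transitively on $\Omega$. So the all-ones vector $\mathbf 1$ is an eigenvector of $K$. Writing the indicator of $D$ as $(|D|/|\Omega|)\mathbf 1+\psi$ with $\psi\perp\mathbf 1$, we get
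\begin{equation}\label{eq:psd}
\sum_{x,y\in D}K(x,y)=|D|^2\bar K+\psi^\top K\psi\ge|D|^2\bar K .
\end{equation}

To bound $\bar K$, take any feasible matrices $N_B$ with $v_B(N_B)\ne0$. Choose joint types with both marginals $\hat a_B$ that converge to $a_Ba_B^\top+\rho^2N_B$. (Scale the desired counts by $1-o(1)$, round down, and complete the rows and columns arbitrarily.) By Stirling's formula, the fraction of pairs in $\Omega^2$ with these joint types is $\exp(-n\sum_Bw_BJ_B(N_B)+o(n))$. On those pairs $K=\exp(n\sum_Bw_Bk_B(N_B)+o(n))$. Taking the supremum in each block gives
\begin{equation}\label{eq:Kbar}
\bar K\ge\exp\Big(n\sum_Bw_B\lambda_B-o(n)\Big).
\end{equation}

\emph{Choosing $y$.}
By \eqref{eq:psd}, some $y\in D$ has $\sum_{x\in D}K(x,y)\ge|D|\bar K$. Group the words $x\in D$ by their joint types with $y$ on the active blocks. There are polynomially many groups, so one group $D''$ satisfies
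\[
|D''|\,K(x,y)\ge|D|\,\bar K/n^{O(1)}\qquad\text{for }x\in D''.
\]
From now on, let $N_B$ be the limit of $N_B(x,y)$ on this group. It is feasible. No $v_B(N_B)$ is zero, since that would make $K(x,y)$ superexponentially small, contrary to $|D''|\le|D|$ and \eqref{eq:Kbar}. Therefore
\begin{equation}\label{eq:loss}
R_{D''}\ge R_D+\sum_Bw_B\big(\lambda_B-k_B(N_B)\big).
\end{equation}

\emph{Splitting the blocks.}
If $N_B$ is large, splitting $B$ according to $y$ could make an entry of the new distribution negative. In that case we use a noisy copy of $y$. Let $M_B=\mu_BN_B$ be as in Lemma~\ref{lem:block}. Independently for each $i\in B$, give $i$ the label $y_i$ with probability $\mu_B$, and otherwise a label drawn from $a_B$. Let $(B,j)$ be the set of coordinates of $B$ with label $j$. Property (b) holds by construction.

For each $x\in D''$, with probability $1-o(1)$ the joint type of $x$ and the labels on $B$ is within $o(1)$ of
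\[
\mu_B(a_Ba_B^\top+\rho^2N_B)+(1-\mu_B)a_Ba_B^\top=a_Ba_B^\top+\rho^2M_B .
\]
By Remark~\ref{rem:types}, we can fix the labels and a set $D'\subseteq D''$ with $R_{D'}=R_{D''}$ on which these joint types are identical and have these limits. Then $(B,j)$ has weight $w_Ba_B(j)>0$, and the limiting type of $D'$ on it is
\[
a_B+\frac{\rho^2M_Be_j}{a_B(j)}=W_{\pb}\Big(\pi_B+\frac{\rho M_Be_j}{a_B(j)}\Big).
\]
The vector added to $\pi_B$ has sum zero and norm $O(\sqrt\rho)$, which is at most $\kappa/2$ for small $\rho$. So we have a state, and it satisfies (a).

\emph{The new surplus.}
Splitting $B$ lowers its weighted entropy by $w_BJ_B(M_B)$. By \eqref{eq:loss},
\[
s'-s=R_{D'}-R_D+\sum_Bw_BJ_B(M_B)\ge\sum_Bw_Bg_B .
\]
Lemma~\ref{lem:block} now gives (c). Finally, $R_{D'}\ge s'\ge s>0$, so deleting $y$ from $D'$ changes none of the limits.
\end{proof}

\section{Lower bounds over large alphabets}\label{sec:large}

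Recall $\beta_q(p)$ from \eqref{eq:beta}.

\begin{theorem}\label{thm:large}
Fix an integer $q\ge2$ and $p\in(0,1-1/q)$ with $\beta_q(p)>0$, and fix $\eta\in(0,\beta_q(p))$. For every sufficiently small $\eps>0$ and all $n$ sufficiently large in terms of $q,p,\eta,\eps$, no code in $\Sigma^n$ of rate at least $1-h_q(p)-\eps$ is $\big(p,\lfloor(\beta_q(p)-\eta)/\eps\rfloor\big)$-average-radius list-decodable.
\end{theorem}

For fixed $p\in(0,1)$ and $q\to\infty$, we have
\[
h_q(p)=p+O(1/\log q),\qquad h_q'(p)=\log_q\frac{(q-1)(1-p)}p=1+O_p(1/\log q).
\]
Hence $\beta_q(p)=(1-O_p(1/\log q))\,h_q(p)$. So Theorem~\ref{thm:large} and Proposition~\ref{prop:upper} determine the optimal leading constant up to a factor $1+O_p(1/\log q)$.

\subsection{Proof of Theorem~\ref{thm:large}}

We first find a sphere around a codeword that is not too large and contains its share of the code.

\begin{lemma}\label{lem:sphere}
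Let $\cC\subseteq\Sigma^n$ be nonempty and let $0\le k\le n$. There are $y\in\cC$ and $j\le n-k$ such that the number $m_j$ of codewords differing from $y$ in exactly $j$ coordinates satisfies
\[
m_j\ge\frac{|\cC|}{n+1}\max\Big\{q^{-k},\ q^{-n}\binom nj(q-1)^j\Big\}.
\]
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, at least $|\cC|^2q^{-k}$ ordered pairs of codewords agree on any given set of $k$ coordinates. Sum over these sets and average over $y\in\cC$. For some $y$ we get $\sum_jm_j\binom{n-j}k\ge|\cC|q^{-k}\binom nk$. So some $j\le n-k$ has
\[
m_j\binom{n-j}k\ge\frac{|\cC|}{n+1}\,q^{-k}\binom nk .
\]
The first bound follows from $\binom{n-j}k\le\binom nk$. The second follows by keeping only the term $i=j$ in the identity $\binom nkq^{n-k}=\sum_i\binom ni(q-1)^i\binom{n-i}k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Put $L=\lfloor(\beta_q(p)-\eta)/\eps\rfloor$, and suppose the conclusion fails for infinitely many $n$. Use the setting of Section~\ref{sec:prelims} with $h_q(\pb)=h_q(p)+\eps+\eps^2$, and put
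\[
d^*=\frac{h_q(\pb)-\pb}{\rho}\ge0 .
\]
Since $\beta_q(p)>\eta>0$, for small $\eps$ we have $d^*<p$ and $L\ge1$. We claim that
\begin{equation}\label{eq:large}
\pb-d^*\le L(\pb-p)+\sqrt\Delta .
\end{equation}

Apply Lemma~\ref{lem:sphere} with $k=\lfloor(1-h_q(\pb))n\rfloor$, and let $w=\lim j/n\le h_q(\pb)$. The first bound of that lemma shows that $m_j\to\infty$.

If $w\le\pb$, take $y$ as the center, and form a list from $y$ and $L-1$ codewords on the sphere. This gives $Lp\le(L-1)\pb$, which implies \eqref{eq:large}.

If $w>\pb$, put $d=(w-\pb)/\rho\in(0,d^*]$, so that $W_{\pb}\Ber_q(d)=\Ber_q(w)$. Relabel around $y$ as in Remark~\ref{rem:types}. The codewords on the sphere give a one-block state with $\pi=\Ber_q(d)$. By the second bound of Lemma~\ref{lem:sphere}, it has $R_D\ge H_w-H_p-\eps\ln q$. Its surplus is therefore at least $\Delta-\eps\ln q>0$. The codeword $y$ is now the zero word, so $\gain(y)=\pb-d\ge\pb-d^*$. Proposition~\ref{prop:list} with $T=1$ gives \eqref{eq:large}.

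Finally, let $\eps\to0$. The left side of \eqref{eq:large} tends to $\beta_q(p)/h_q'(p)$. Since $(\pb-p)/\eps\to1/h_q'(p)$, the right side tends to $(\beta_q(p)-\eta)/h_q'(p)$. Both sides depend only on $q,p,\eta,\eps$, so \eqref{eq:large} is false for all sufficiently small $\eps$. This contradiction proves the theorem.
\end{proof}

\end{document}
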